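\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[2][]{\|#2\|_{#1}}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Divergence of the Randomized Kaczmarz Method for the Standard Mismatched Projector Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the randomized Kaczmarz method when projector and backprojector are two different standard discretizations of the Radon transform: Siddon, Joseph, pixel-driven, distance-driven or strip. For the equispaced parallel-beam scan of a disc with a radius of $N$ pixels and uniform probabilities, 18 of these 20 pairs diverge in expectation for all large $N$. This holds for all fixed sampling ratios and every fixed relaxation, and the asymptotic growth factor per sweep is $\exp(N^{1/2+o(1)})$. A parity of the interpolation kernels identifies these pairs. We also determine all backprojectors with which Siddon's or Joseph's projector can be made to converge on every set of rays. Each of them is the exact adjoint followed by one fixed linear map, up to row scaling.
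\end{abstract}

\section{Introduction}

We study linear systems $Ax=b$ that discretize the Radon transform, and their solution by the randomized Kaczmarz method with mismatched adjoint (RKMA) of Lorenz, Rose and Sch\"opfer~\cite{LRS}. Let $a_i^T$ and $v_i^T$, $i=1,\dots,m$, be the rows of $A$ and $V$, where $V^T$ is the backprojector. Each step draws an index $i$ with probability $p_i$ and sets
\[
x_{k+1}=x_k-\omega_i(\scp{a_i}{x_k}-b_i)\,v_i .
\]
The standard stepsize is $\omega_i=1/\scp{a_i}{v_i}$. If $A\hat x=b$ and $D=\diag(p_i\omega_i)$, then
\begin{equation}\label{eq:mean}
\EE(x_k-\hat x)=(I-V^TDA)^k(x_0-\hat x).
\end{equation}
So the spectral radius $\rho(I-V^TDA)$ governs convergence in expectation. The same matrix governs the Landweber and Cimmino iterations with an unmatched backprojector~\cite{ZG,EH}. The paper~\cite{LRS} ends by proposing a study of the following question: \emph{For which of the projector pairs in common use is convergence guaranteed?}

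The evidence so far is numerical. The choice of pair strongly affects convergence~\cite{ASM,BH}, and eigenvalues with negative real part are often found in tomographic software~\cite{DHHR}, \cite[Section~2.6]{HHT}. This has led to shifted iterations~\cite{DHHR} and to the use of GMRES~\cite{HHM}. On the other hand, Huber~\cite{Huber} proved that Siddon's ray-driven projector and the pixel-driven backprojector converge strongly to the Radon transform and its adjoint at balanced resolutions. One might therefore hope that the problem disappears on fine grids or with enough data. We know of no earlier theorem that decides convergence for any of these pairs on a full scan at high resolution.

We give two answers. Theorem~\ref{thm:parity} treats the standard scan of a circular field of view with uniform probabilities. Every mismatched pair formed from the five standard models diverges in expectation at high resolution, except possibly the combinations of Joseph's and the pixel-driven model. The divergence gets faster as the grid is refined, and no fixed amount of oversampling prevents it. We find the exact exponents of the growth rate and of the number of strongly unstable modes. Theorem~\ref{thm:rigid} treats arbitrary sets of rays, probabilities and backprojectors. It shows that no standard mismatched pair with Siddon's or Joseph's projector has a guarantee that is valid for all scans.

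\section{Projector pairs and the standard scan}

Pixels have side length one and centers $z\in\ZZ^2$, and detector bins have width $\delta>0$. The ray $(\theta,s)$ is the line $\scp{y}{e_\theta}=s$, where $e_\theta=(\cos\theta,\sin\theta)$. Let $c$ be the larger and $\sigma$ the smaller of $|\cos\theta|$ and $|\sin\theta|$. Let $\chi_w$ be the box function with value $1/w$ on $(-w/2,w/2)$ and half that value at the endpoints, and let $\chi_0$ be the Dirac measure. Each standard model assigns to a ray the row with entries $\varphi_\theta(s-\scp{z}{e_\theta})$, with the following kernels. Such descriptions by convolutions of boxes are well known, cf.~\cite{HLU,ENU,Huber}.

\begin{center}
\begin{tabular}{lll}\toprule
model & kernel & parity\\\midrule
Siddon (intersection lengths)~\cite{Siddon} & $\chi_c*\chi_\sigma$ & $\{c,\sigma\}$\\
Joseph~\cite{Joseph} & $\chi_c*\chi_c$ & $\emptyset$\\
pixel-driven (linear interpolation) & $\chi_\delta*\chi_\delta$ & $\emptyset$\\
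distance-driven~\cite{DB} & $\chi_c*\chi_\delta$ & $\{c,\delta\}$\\
strip (intersection areas) & $\chi_c*\chi_\sigma*\chi_\delta$ & $\{c,\sigma,\delta\}$\\\bottomrule
\end{tabular}
\end{center}

The \emph{parity} of a model is the set of symbols that occur an odd number of times in its kernel. A pair of models is \emph{odd} if the parities differ, and \emph{even} otherwise. Of the 20 ordered mismatched pairs, 18 are odd. We write $\varphi_\theta$ and $\psi_\theta$ for the kernels of $A$ and $V$, and put $K_\theta=\varphi_\theta*\psi_\theta$. The five kernels are even, unimodal, uniformly bounded probability densities supported in $[-r,r]$, where $r=1+\delta$.

Fix $\kappa\geq1$. The \emph{standard scan} has the pixels $\Omega=\{z\in\ZZ^2:|z|\le N\}$ and the rays
\[
\theta\in\tfrac{\pi}{q}\{0,\dots,q-1\},\qquad s\in s_0+\delta\ZZ,\quad |s|\le N-1,
\]
where $N/\kappa\le q\le\kappa N$ and $s_0$ is arbitrary. The rays with a common $\theta$ form a \emph{view}. The chord of ray $i$ has half-length $L_i=(N^2-s_i^2)^{1/2}\in[\sqrt N,N]$. In Sections~2--4 we take $N$ large, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\delta$, $\kappa$ and an exponent $\gamma$ introduced below. In particular $m\asymp N^2$.

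We put $W=\diag(w_i)=mD$ and assume that
\begin{equation}\label{eq:weights}
\kappa^{-1}\le w_iL_i\le\kappa\qquad\text{for all } i.
\end{equation}
The nonzero eigenvalues of $V^TWA$ are those of
\[
B=W^{1/2}AV^TW^{1/2}.
\]

Call a point \emph{near} a ray if their distance is $O(1)$. We use four counting facts.
\begin{itemize}
\item[(G1)] The pixels near ray $i$ lie within $O(L_i)$ of the midpoint of its chord and within $O(L_i^2/N)$ of the circle $|y|=N$. There are $O(L_i)$ of them.
\item[(G2)] Each view has $O(1)$ rays near a given point, and $O(L^2/N)$ rays with $L_i\le L$.
\item[(G3)] A pixel is near $O(L)$ rays with $L_i\le L$.
\item[(G4)] Two pixels $z,z'$ are near $O(N/(1+|z-z'|))$ common rays.
\end{itemize}
The first two follow from $N-|s_i|\asymp L_i^2/N\geq1$. In (G3), $e_\theta$ must be within an angle $O(L/N)$ of $\pm z$. In (G4), it must satisfy $|\scp{z-z'}{e_\theta}|\lesssim1$.

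\begin{rem}[Uniform probabilities]\label{rem:uniform}
With a suitable $\kappa$, condition~\eqref{eq:weights} holds for $p_i=1/m$ and $\omega_i=\omega/\scp{a_i}{v_i}$ with any fixed $\omega>0$. Indeed, all kernels are $\gtrsim1$ on $[-c/2,c/2]$, and $\gtrsim L_i$ pixels lie within distance $c/2$ of ray $i$. Together with (G1) this gives $\scp{a_i}{v_i}\asymp L_i$. For the pixel-driven model this remark needs $\delta>1/2$, since otherwise $\scp{a_i}{v_i}$ can vanish. The results below use only~\eqref{eq:weights}.
\end{rem}

\section{Comparing two pairs}

The matrix $B$ need not be normal, so negative values of $\scp{y}{By}$ do not by themselves give unstable eigenvalues. In this section we show that $B$ depends essentially only on $K_\theta$. Exchanging $A$ and $V$ then shows that $B$ is nearly symmetric.

We write $\norm[p]{\cdot}$ for the Schatten norms, $\norm{\cdot}$ for the spectral and Euclidean norms, and $\nu(B,t)$ for the number of eigenvalues with $\re\lambda\le-t$, counted with algebraic multiplicity. The first lemma is a variant of an argument of Kahan~\cite{Kahan}. It uses Macaev's theorem: for $1<p<\infty$, the map $\mathcal T$ that takes the strictly upper triangular part of a matrix is bounded in $\norm[p]{\cdot}$, uniformly in the dimension~\cite[Chapter~III]{GK}.

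\begin{lem}\label{lem:kahan}
Let $B=S+E_2+E_4$ with $S$ real symmetric, and let $t>0$. With an absolute constant $C$ and $R=C(t^{-2}\norm[2]{E_2}^2+t^{-4}\norm[4]{E_4}^4)$,
\[
\nu(S,2t)-R\le\nu(B,t)\le\nu(S,t/2)+R .
\]
\end{lem}
\begin{proof}
In a Schur basis we have $B=\Lambda+\mathcal T(B-B^*)$, where $\Lambda$ is the diagonal matrix of eigenvalues. Taking Hermitian parts gives $S=\re\Lambda+F_2+F_4$, where $F_p$ is the Hermitian part of $\mathcal T(E_p-E_p^*)-E_p$. By Macaev's theorem $\norm[p]{F_p}\lesssim\norm[p]{E_p}$. At most $(4\norm[p]{F_p}/t)^p$ eigenvalues of $F_p$ exceed $t/4$ in modulus. So $S-\re\Lambda$ is the sum of two Hermitian matrices, one of rank at most $R$ and one of norm at most $t/2$. The min-max principle gives the claim.
\end{proof}

\subsection{Norm estimates}

\begin{lem}\label{lem:diff}
Any two models satisfy $\norm{A-V}^2\lesssim N\log^3N$.
\end{lem}
\begin{proof}
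The matrix of a single view has row sums $O(N)$ and column sums $O(1)$, so its squared norm is $O(N)$. We may therefore omit the at most two views with $\sigma=0$. In all other views $\sigma\gtrsim1/N$.

Let $d_\theta$ be the Fourier transform of $\varphi_\theta-\psi_\theta$, and let $g(\eta)=(1+|\eta_1|)^{-1}(1+|\eta_2|)^{-1}$ on $\RR^2$. The function $\varphi_\theta-\psi_\theta$ is even and has integral zero. Every kernel contains one box of width $\asymp1$ and another of width $\gtrsim\sigma$. Hence
\[
|d_\theta(\xi)|\lesssim\min(1,\xi^2)\,g(\xi e_\theta).
\]
Truncating $d_\theta$ to $|\xi|\le N^3$ changes each entry of $A-V$ by $O(N^{-2})$, and hence its norm by $O(1)$. Call the new matrix $\Delta$.

For $f\in\RR^\Omega$ put $F(\eta)=\sum_zf_ze^{-2\pi\mathrm i\scp{z}{\eta}}$. Then
\[
(\Delta f)_{\theta,s}=\int_{|\xi|\le N^3}d_\theta(\xi)F(\xi e_\theta)e^{2\pi\mathrm i\xi s}\,d\xi .
\]
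Apply Parseval's identity for $s\in s_0+\delta\ZZ$, and then Cauchy--Schwarz with weights $g$ to the sum over the frequencies $\xi+k/\delta$. These weights sum to $O(\log N)$, so
\[
\norm{\Delta f}^2\lesssim\log N\sum_\theta\int_{|\xi|\le N^3}\min(1,\xi^2)\,g(\xi e_\theta)|F(\xi e_\theta)|^2d\xi=:\log N\int_{\RR^2}|F|^2d\mu .
\]
A disc of radius $1/N$ around $\eta$ meets $O(1+\min(N,1/|\eta|))$ of the lines $\RR e_\theta$. So its $\mu$-measure is $O(g(\eta)/N)$, and its integer translates have total measure $O(N^{-1}\log^2N)$.

We finish as in the large sieve. The function $F$ is reproduced by convolution with a periodic kernel whose Fourier coefficients are a smooth cutoff at scale $N$. By Cauchy--Schwarz,
\[
|F(\eta)|^2\lesssim N^2\int_{[0,1]^2}|F(\eta')|^2\bigl(1+N\operatorname{dist}(\eta-\eta',\ZZ^2)\bigr)^{-3}d\eta' .
\]
Integration against $\mu$ yields $\int|F|^2d\mu\lesssim N\log^2N\,\norm{f}^2$.
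\end{proof}

For a power of two $L\in[\sqrt N,2N)$, let $I_L=\{i:L/2<L_i\le L\}$, and let $A_L$ consist of the rows in $I_L$. By (G1), in all models these rows are supported in an annulus with $O(L^2)$ pixels. Let $P_L$ be the coordinate projection onto this annulus.

\begin{lem}\label{lem:s4}
For every model and all $L,L'$ we have $\norm[4]{A_{L'}P_L}^4\lesssim L^2L'N\log N$.
\end{lem}
\begin{proof}
The left hand side is $\norm[2]{P_LA_{L'}^TA_{L'}P_L}^2$. The entry $(z,z')$ of $A_{L'}^TA_{L'}$ is at most a constant times the number of rays in $I_{L'}$ near both pixels. By (G4) and (G3), the squared norm of row $z$ is
\[
\lesssim\sum_{i\in I_{L'}\text{ near }z}\ \sum_{z'\text{ near }i}\frac{N}{1+|z-z'|}\lesssim L'N\log N .
\]
Now sum over the $O(L^2)$ pixels $z$ of the annulus.
\end{proof}

\subsection{Short rays}

Fix $0<\gamma<1/2$ and set
\[
t=N^\gamma,\qquad H=t^{4/13},\qquad \beta=\min(\gamma/13,\ 1/2-\gamma).
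\]
Choose a power of two $L_*\asymp NH^{-3}$, and call ray $i$ \emph{short} if $L_i\le L_*$. We orient short rays so that $s_i>0$, replacing $(\theta,s)$ by $(\theta+\pi,-s)$ if necessary. This does not change any row.

Let $\zeta=\sigma/c\in[0,1]$. An angle is \emph{bad} if $|\zeta-P/Q|\le1/(QH)$ for some integers $P$ and $1\le Q<\sqrt H$, and \emph{good} otherwise. The bad angles form $O(H)$ intervals of total length $O(H^{-1/2})$, so $O(NH^{-1/2})$ views are bad. A good angle has $\sigma\gtrsim1/H$. By Dirichlet's approximation theorem it also admits coprime $P,Q$ with
\begin{equation}\label{eq:dirichlet}
\sqrt H\le Q\le H,\qquad|\zeta-P/Q|\le Q^{-2}.
\end{equation}

Parametrize ray $i$ by $y_i(\tau)=s_ie_{\theta_i}+\tau e_{\theta_i+\pi/2}$. With $\alpha=\theta_j-\theta_i$, taken in $(-\pi,\pi]$, the signed distance from $y_i(\tau)$ to ray $j$ is
\[
h_{ij}(\tau)=s_j-s_i\cos\alpha-\tau\sin\alpha .
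\]

\begin{lem}\label{lem:entry}
There is a constant $C$, and for each short ray $i$ a function $\epsilon_i:\RR\to[0,1]$ supported in $[-CL_i,CL_i]$, such that for every pair of models and every short ray $j$
\begin{equation}\label{eq:entry}
\Bigl|\scp{a_i}{v_j}-\int_{-L_i}^{L_i}K_{\theta_i}(h_{ij}(\tau))\,d\tau\Bigr|\lesssim\int_{|h_{ij}|\le C}\epsilon_i(\tau)\,d\tau .
\end{equation}
If $\theta_i$ is good, then $\int\epsilon_i\lesssim L_iH^{-1/2}+N/L_i+H$.
\end{lem}
\begin{proof}
Write $h=h_{ij}$. Both terms on the left vanish unless $|h(\tau)|\le2r$ for some $|\tau|\lesssim L_i$. Since $s_i,s_j=N-O(L_*^2/N)$, this implies $N\alpha^2\lesssim L_*|\alpha|+L_*^2/N$. So we may assume $|\alpha|\lesssim H^{-3}$.

By symmetry let $c=|\cos\theta_i|$. Split the horizontal lattice rows into blocks of $Q$ consecutive rows, with $Q$ from~\eqref{eq:dirichlet} if $\theta_i$ is good and $Q=1$ otherwise. Ray $i$ crosses a block for $\tau$ in an interval $J$ of length $Q/c$. A lattice point of the block can be written as $z=y_i(\tau_z)-ue_{\theta_i}$. Only the $O(Q)$ points with $|u|\le r$ matter, and for these $\tau_z$ is within $O(1)$ of $J$. Thus
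\begin{equation}\label{eq:freeze}
s_j-\scp{z}{e_{\theta_j}}=h(\tau_z)+u\cos\alpha=h(\tau)+u+O(H^{-2})\qquad\text{for all }\tau\in J .
\end{equation}
A block therefore contributes $O(|J|)$ to each term on the left of~\eqref{eq:entry}, and it contributes nothing unless $|h|\le C$ on all of $J$.

Call a block \emph{inner} if $J\subset[-L_i,L_i]$ and all its points with $|u|\le r$ lie in $\Omega$. Call it \emph{outer} if $J$ misses $[-L_i,L_i]$ and none of these points lies in $\Omega$. The condition $z\in\Omega$ reads $\tau_z^2\le L_i^2+2s_iu-u^2$, so the remaining blocks lie within $O(N/L_i+H)$ of $\pm L_i$. Put $\epsilon_i=0$ on outer blocks, $\epsilon_i=H^{-1/2}$ on inner blocks if $\theta_i$ is good, and $\epsilon_i=1$ elsewhere. This function has the stated support and integral. It remains to estimate the error of an inner block when $\theta_i$ is good.

In this case all boxes have width $\gtrsim1/H$, and each kernel has a box of width $\asymp1$. So $\psi_{\theta_i}$ has Lipschitz constant $O(H)$. From $\norm[L^1]{\chi_w-\chi_{w'}}\le2|w-w'|/w$ we also get $\sup|\psi_{\theta_j}-\psi_{\theta_i}|\lesssim H|\alpha|$. Fix $\tau\in J$. By~\eqref{eq:freeze}, the point $z$ contributes $g(u)+O(1/H)$ to $\scp{a_i}{v_j}$, where
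\[
g(u)=\varphi_{\theta_i}(u)\,\psi_{\theta_i}(h(\tau)+u).
\]
This function has variation $O(1)$ and integral $K_{\theta_i}(h(\tau))$. Its sum over lattice row $k$ is $\Gamma(s_i/c\pm k\zeta)$, where $\Gamma(y)=\sum_{l\in\ZZ}g(c(y-l))$ has period one, variation $O(1)$ per period, and mean $K_{\theta_i}(h(\tau))/c$. By~\eqref{eq:dirichlet}, the $Q$ arguments of $\Gamma$ can be moved by at most $1/Q$ each to become equally spaced modulo one. Hence the block contributes $|J|K_{\theta_i}(h(\tau))+O(1)$; this is the Denjoy--Koksma argument. Averaging over $\tau\in J$ shows that the error of the block is $O(1)\lesssim H^{-1/2}|J|$.
\end{proof}

Combining the last three lemmas gives the comparison.

\begin{lem}\label{lem:compare}
Let $B$ and $B'$ belong to two pairs $(A,V)$ and $(A',V')$ with the same $K_\theta$ and the same $W$. Then $B-B'=E_2+E_4$ with
\[
t^{-2}\norm[2]{E_2}^2+t^{-4}\norm[4]{E_4}^4\le N^{2-3\gamma-\beta+o(1)} .
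\]
\end{lem}
\begin{proof}
Let $E_2$ contain the entries for which both rays are short, and let $E_4$ contain the others.

For $E_4$ we write $AV^T-A'V'^T=A(V-V')^T+(A-A')V'^T$. In the block $I_{L'}\times I_{L''}$ we may insert $P_L$ with $L=\min(L',L'')$ between the factors. By Lemmas~\ref{lem:diff} and~\ref{lem:s4}, the fourth power of the Schatten $4$-norm of this block of $B-B'$ is
\[
\lesssim\frac{L^2\max(L',L'')\,N^3\log^7N}{(L'L'')^2}=\frac{N^3\log^7N}{\max(L',L'')} .
\]
There are $O(\log^2N)$ blocks, and those of $E_4$ have $\max(L',L'')>L_*$. Hence
\[
\norm[4]{E_4}^4\le N^{3+o(1)}/L_*=N^{2+o(1)}t^{12/13}.
\]

For $E_2$ take short rays with $L_i\le L_j$, and let $e_{ij}$ be the right hand side of~\eqref{eq:entry}. Lemma~\ref{lem:entry} applies to both pairs in both orders, always with the same main term. So the entries $(i,j)$ and $(j,i)$ of $E_2$ are $O(e_{ij}/L_i)$. Since $e_{ij}\lesssim\min(N,1/|\sin\alpha|)$, (G2) gives
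\[
\sum_je_{ij}^2\lesssim\int\epsilon_i(\tau)\sum_{j\text{ near }y_i(\tau)}\min\Bigl(N,\frac1{|\sin(\theta_j-\theta_i)|}\Bigr)d\tau\lesssim N\log N\int\epsilon_i .
\]
Because $L_i^2\asymp N(N-s_i)$, the sums of $L_i^{-1}$, $L_i^{-2}$ and $L_i^{-3}$ over the short rays of one view are $O(L_*/N)$, $O(N^{-1}\log N)$ and $O(N^{-3/2})$. For the $O(NH^{-1/2})$ bad views we use $\int\epsilon_i\lesssim L_i$. As $H\log N\lesssim\sqrt N$, we obtain
\begin{align*}
\norm[2]{E_2}^2&\lesssim N\log N\sum_{i\text{ short}}L_i^{-2}\int\epsilon_i
\lesssim N\log N\,\bigl(L_*H^{-1/2}+\sqrt N\bigr)\\
&\asymp\bigl(N^2t^{-14/13}+N^{3/2}\bigr)\log N .
\end{align*}
Dividing the two bounds by $t^4$ and $t^2$ gives the claim.
\end{proof}

\section{The parity law}

We now construct negative directions for odd pairs. Data that alternate in sign along the detector contain the frequencies $\pm\xi_k$, where $\xi_k=(k+\frac12)/\delta$ and $k\geq0$. If the data also oscillate in $\theta$, backprojection suppresses the lowest of these frequencies. This is the bow-tie property of sinograms~\cite{RL}. The remaining frequencies produce the following tail sum.

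\begin{lem}\label{lem:tail}
For an odd pair there are $\theta_*\in(0,\pi/4)$ and $k_0\ge1$ with
\[
\sum_{k\ge k_0}\widehat K_{\theta_*}(\xi_k)/\xi_k<0 .
\]
\end{lem}
\begin{proof}
Choose $\theta_*$ such that $c,\sigma,\delta$ are linearly independent over $\mathbb Q$. This excludes only countably many angles. Let the three widths occur $n_c,n_\sigma,n_\delta$ times in $K$, and let $d$ be the sum of these numbers. Since $\widehat\chi_w(\xi)=\sin(\pi w\xi)/(\pi w\xi)$, the terms of the sum are a fixed positive multiple of $b_kT(k)$, where
\[
b_k=(k+\tfrac12)^{-d-1},\qquad T(k)=(-1)^{kn_\delta}\sin^{n_c}(\pi c\xi_k)\sin^{n_\sigma}(\pi\sigma\xi_k).
\]
The sequence $T$ is a nontrivial linear combination of the characters
\[
k\mapsto\exp\bigl(\pi\mathrm ik(n_\delta+lc/\delta+l'\sigma/\delta)\bigr),\qquad l\equiv n_c,\quad l'\equiv n_\sigma\pmod2 .
\]
These characters are distinct. One of them can be constant only if $n_c,n_\sigma,n_\delta$ are all even, which is not the case for an odd pair.

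Hence $T(k)=U(k)-U(k+1)$ for a real sequence $U$ that combines the same characters. It has bounded partial sums and a positive mean square, so $\liminf U(k)<0$. Summing by parts twice gives
\[
\sum_{k\ge k_0}b_kT(k)=b_{k_0}U(k_0)-\sum_{k>k_0}(b_{k-1}-b_k)U(k)=b_{k_0}\bigl(U(k_0)+O(1/k_0)\bigr).
\]
This is negative for infinitely many $k_0$.
\end{proof}

\begin{lem}\label{lem:test}
For an odd pair there is $c_0=c_0(\delta,\kappa)>0$ with the following property. If $L\asymp N/t$ is a power of two and $N$ is large, there are $\asymp L^3/N$ orthonormal vectors $y$, supported in $I_L$, with $\scp{y}{By}\le-c_0N/L$.
\end{lem}
\begin{proof}
For a real continuous function $f$ with compact support and an integer $J$, define
\[
\mathcal Q(\theta)=\sum_{l,l'=1}^J(-1)^{l+l'}\iint f(u)f(u')\int_{-1}^1K_\theta\bigl((l'-l)\delta-\tau(u'-u)\bigr)\,d\tau\,du\,du' .
\]
Fourier inversion gives
\[
\mathcal Q(\theta)=\int\widehat K_\theta(\xi)\,\Bigl|\sum_{l=1}^J(-1)^le^{2\pi\mathrm i\xi\delta l}\Bigr|^2\Bigl(\frac1{|\xi|}\int_{-|\xi|}^{|\xi|}|\hat f|^2\Bigr)d\xi .
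\]
The last factor is bounded and continuous, and $\widehat K_{\theta_*}(\xi)=O(\xi^{-4})$. By Fej\'er's theorem,
\[
\lim_{J\to\infty}\frac{\mathcal Q(\theta_*)}J=\frac2\delta\sum_{k\ge0}\frac{\widehat K_{\theta_*}(\xi_k)}{\xi_k}\int_{-\xi_k}^{\xi_k}|\hat f|^2 .
\]
The right hand side is continuous in $f\in L^2(\RR)$. By Lemma~\ref{lem:tail} it is negative when $\hat f$ is the indicator function of $\xi_{k_0-1}<|\xi|<\xi_{k_0}$. After approximation and translation, we can thus fix a continuous $f$ supported in some interval $[0,u_0]$, an integer $J$, and an interval $\Theta\subset(0,\pi/4)$ around $\theta_*$, such that $\sup_\Theta\mathcal Q<0$. These choices do not depend on $N$.

Split the positive detector positions that belong to $I_L$ into groups of $J$ consecutive positions, dropping a remainder. There are $\asymp L^2/N\to\infty$ groups. Within a group all half-lengths equal $(1+o(1))\tilde L$ for some $\tilde L\in(L/2,L]$. For each group, split $\Theta$ into arcs of length $u_0/\tilde L$ and discard the $O(LH^{-1/2}+H)=o(L)$ arcs that contain a bad angle. There remain $\asymp L^3/N$ combinations of a group and an arc.

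For one such combination, with the arc starting at $\theta_0$, put
\[
\tilde y_i=(-1)^lf(u),\qquad u=\tilde L(\theta_i-\theta_0),
\]
if $s_i$ is the $l$-th position of the group, and $\tilde y_i=0$ for rays outside the group. Different combinations give disjoint supports. The rays in a support are short, because $L=o(L_*)$, and have good angles. For two of them, $s_i(1-\cos\alpha)=O(N/L^2)=o(1)$, so
\[
h_{ij}(\tilde L\tau)=(l'-l)\delta-\tau(u'-u)+o(1)\qquad\text{for }|\tau|\le2 .
\]
The error in~\eqref{eq:entry} is $o(L)$, and the values of $u$ have spacing $\pi\tilde L/q\to0$. Passing from Riemann sums to integrals, we get, uniformly over all combinations,
\[
\scp{\tilde y}{AV^T\tilde y}=\tilde L\Bigl(\frac q{\pi\tilde L}\Bigr)^2\bigl(\mathcal Q(\theta_0)+o(1)\bigr),\qquad\norm{W^{-1/2}\tilde y}^2\asymp N .
\]
The normalized vectors $W^{-1/2}\tilde y$ have the required properties.
\end{proof}

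We can now prove the main result.

\begin{thm}\label{thm:parity}
Fix $\delta>0$, $\kappa\ge1$ and $0<\gamma<1/2$. Consider standard scans with $N\to\infty$, and probabilities and stepsizes that satisfy~\eqref{eq:weights}.
\begin{enumerate}
\item For every odd pair,
\[
\nu(V^TWA,N^\gamma)=N^{2-3\gamma+o(1)},\qquad\rho(I-V^TDA)^m=\exp\bigl(N^{1/2+o(1)}\bigr).
\]
In particular, for all large $N$, every $x_0$ and almost every $\hat x$, the iterates of RKMA for $b=A\hat x$ satisfy $\EE\norm{x_k-\hat x}\ge\norm{\EE(x_k-\hat x)}\to\infty$ exponentially fast.
\item For every even pair, $\nu(V^TWA,N^\gamma)\le N^{2-3\gamma-\beta+o(1)}$, where $\beta=\min(\gamma/13,1/2-\gamma)>0$.
\end{enumerate}
\end{thm}
\begin{proof}
Let the pair be odd and put $S=(B+B^T)/2$. Lemma~\ref{lem:compare} with $(A',V')=(V,A)$ applies to $B-S=(B-B^T)/2$. So Lemma~\ref{lem:kahan} holds with $R\le N^{2-3\gamma-\beta+o(1)}$, and it suffices to count eigenvalues of $S$.

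For the lower bound, let $L$ be the largest power of two with $c_0N/L\ge4t$. Compress $S$ to the span of the $n_0\asymp L^3/N\asymp N^2t^{-3}$ vectors from Lemma~\ref{lem:test}. The compression $S_0$ has trace at most $-4tn_0$. By H\"older's inequality and Lemma~\ref{lem:s4},
\[
\norm[2]{S_0}^2\lesssim L^{-2}\norm[4]{A_LP_L}^2\norm[4]{V_LP_L}^2\lesssim LN\log N\asymp t^2n_0\log N .
\]
The eigenvalues of $S_0$ that are at most $-2t$ sum to at most $-2tn_0$. By Cauchy--Schwarz there are $\gtrsim n_0/\log N$ of them. Interlacing gives $\nu(S,2t)\gtrsim N^2t^{-3}/\log N$.

For the upper bound put $Y=W^{1/2}(A-V)$. Then
\[
S+\tfrac14YY^T=\tfrac14W^{1/2}(A+V)(A+V)^TW^{1/2}
\]
is positive semidefinite. So $\nu(S,t/2)$ is at most the number of eigenvalues of $Y^TY$ that are at least $2t$. Let $L'=CN\log^3N/t$ with a large constant $C$. By Lemma~\ref{lem:diff}, the rows with $L_i>L'$ contribute a matrix of norm at most $t$ to $Y^TY$. The other $O(L'^2)$ rows of $Y$ have norm $O(1)$, so they contribute a positive semidefinite matrix of trace $O(L'^2)$. Hence $\nu(S,t/2)\lesssim L'^2/t\asymp N^2t^{-3}\log^6N$. This proves the first formula.

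Since $\gamma$ can be arbitrarily close to $1/2$, some eigenvalue of $B$ has $\re\lambda\le-N^{1/2-o(1)}$. As $m\asymp N^2$, this gives the lower bound for $\rho^m$. Conversely, every eigenvalue satisfies
\[
-\re\lambda\le\tfrac14\norm{Y}^2\lesssim\sqrt N\log^3N .
\]
By Cauchy--Schwarz and (G1), $w_i\scp{a_i}{f}^2\lesssim\sum_{z\text{ near }i}f_z^2$, and likewise for $v_i$. Summing over $i$ gives $\norm B\lesssim N$. Therefore
\[
|1-\lambda/m|^m\le\exp\bigl(-\re\lambda+|\lambda|^2/(2m)\bigr)\le\exp\bigl(O(\sqrt N\log^3N)\bigr).
\]
This proves the second formula. The divergence follows from~\eqref{eq:mean}.

Finally let the pair be even. If it is matched, $B$ is positive semidefinite. Otherwise $K_\theta=(\chi_c*\chi_\delta)*(\chi_c*\chi_\delta)$, which is also the convolution for the matched distance-driven pair. The matrix $B'$ of that pair is positive semidefinite, and Lemmas~\ref{lem:compare} and~\ref{lem:kahan} with $S=B'$ give part~2.
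\end{proof}

\begin{rem}[Deterministic and shifted iterations]
The means $\EE x_k$ are the iterates of the Cimmino-type method $x\mapsto x+V^TD(b-Ax)$. For an odd pair and large $N$ this method diverges, also after multiplying $D$ by any positive number. The shift of~\cite{DHHR} must be at least $-\re\lambda$ for every eigenvalue. With the weights of Remark~\ref{rem:uniform}, the shift for $V^TWA$ must thus be at least $N^{1/2-o(1)}$, although the mean eigenvalue is of order one.
\end{rem}

\begin{rem}[The exceptional pair]
By Lemma~\ref{lem:compare}, Joseph's projector with the pixel-driven backprojector behaves like the \emph{matched} distance-driven pair at the scales considered here. This resembles the equivalence of collocation by splines of odd degree with a Galerkin method~\cite{AW}.
\end{rem}

\begin{rem}[Scope]
The theorem concerns convergence in expectation, as do the results of~\cite{LRS}. It rules out convergence in mean square, but does not assert almost sure divergence. The instability comes from short chords near the rim of the disc. We make no claim for the standard scan of a square, or for standard stepsizes with $p_i\propto\scp{a_i}{v_i}$, which violate~\eqref{eq:weights}. We have not computed how large $N$ must be.
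\end{rem}

\section{Arbitrary scans and probabilities}

We now ask for a guarantee on every scan, and allow the probabilities and stepsizes to be tuned to the scan. The image is an $N\times N$ square with $N\ge3$, and $n=N^2$. Let $a(\ell)\in\RR^n$ be the row that Siddon's or Joseph's model assigns to the ray $\ell$, and let $X$ be the set of rays with $a(\ell)\ne0$. A \emph{backprojector} is any map $v:X\to\RR^n$ that is continuous at the rays not parallel to an axis. We call it \emph{reliable} if, for every finite set of rays in $X$, there are $p_i,\omega_i>0$ such that $\EE(Ax_k-b)\to0$ for all $x_0$ and all $b\in\rg A$.

A \emph{cell} is a connected open set $C\subset X$ such that $U=\spn a(C)$ has dimension three and $\ell\mapsto\RR a(\ell)$ maps $C$ homeomorphically onto an open subset of the projective plane of $U$.

\begin{lem}\label{lem:cells}
Among the rays of $X$ not parallel to an axis, there are disjoint cells $C_1,\dots,C_k$ with $U_1+\dots+U_k=\RR^n$, and distinct rays $g_j\in\partial C_j\cap\partial C_{j+1}$ for $j<k$.
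\end{lem}
\begin{proof}
For Siddon's model, translate the image to $[0,N]^2$ and take the lines $y_1+(1+\epsilon)y_2=s$ with $0<\epsilon<1/N$. As $s$ grows, they pass the pixel vertices in an order that does not depend on $\epsilon$. They enter the pixels one at a time, so their rows span $\RR^n$.

Consider a region of lines between two consecutive vertices. Up to a common factor, the entries of $a(\ell)$ are linear in $(1,\epsilon,s)$, because they are distances between crossings with grid lines. The linear map is injective if the lines cross two vertical and two horizontal grid lines in the closed square. Indeed, the distances between these crossings give $1$, $1+\epsilon$ and $s-i-(1+\epsilon)j$ for known integers $i,j$. This holds in all regions except the first two and the last two, and we take these remaining regions as cells. The first cell spans the three pixels at the lower left corner, which support the rows of the first two regions. The same holds at the opposite corner, so the cells span $\RR^n$.

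For Joseph's model let the centers be $\{1,\dots,N\}^2$. Take the lines $y_2=\epsilon y_1+s$ with $0<\epsilon<1/N$ and $1-\epsilon N<s<N-\epsilon$. The entries are proportional to $(1-|j-\epsilon i-s|)_+$. Between consecutive walls $s=j-\epsilon i$ they are linear in $(1,\epsilon,s)$. The linear map is injective, since some column has two entries with sum $1$ and each column then determines $\epsilon i+s$. These regions are the cells.

Suppose that $f$ is orthogonal to all their rows. Crossing the walls shows that the vertical second differences of $f$, extended by zero, vanish at all pixels except possibly $(N,1)$ and $(1,N)$. So $f_{1,j}=\lambda j$ and $f_{N,j}=\lambda'(N+1-j)$, and the other columns vanish. Orthogonality now reads $\lambda(\epsilon+s)+\lambda'(N+1-\epsilon N-s)=0$ for all $\epsilon,s$, so $f=0$.

In both cases we choose $g_j$ on the wall between $C_j$ and $C_{j+1}$.
\end{proof}

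\begin{lem}\label{lem:avoid}
For every nonzero subspace $Z\subset\RR^n$ there is a set $T$ of rays from the cells such that $a(T)$ is a basis of a complement of $Z$ and no $a(g_j)$ lies in $\spn a(T)$. If $\dim Z\ge2$, then some $U_j$ has dimension at least two modulo $\spn a(T)$.
\end{lem}
\begin{proof}
We add rays one at a time and work modulo the span of the rows chosen so far, keeping all $a(g_j)$ nonzero. If some $U_j$ has become one-dimensional, it is contained in each of its neighbors, because it shares a nonzero vector with each. So if the quotient has dimension at least two, it is spanned by those $U_j$ that still have dimension at least two. While the quotient is larger than $Z$, one of these is not contained in $Z$. Its cell contains a ray whose row lies neither in $Z$ nor on any line $\RR a(g_l)$, and we add this ray. The spanning property in the final quotient gives the last claim.
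\end{proof}

We use two classical results. If a real matrix $G$ has positive leading principal minors, then $GD$ has positive eigenvalues for some positive diagonal matrix $D$ (Fisher and Fuller, see~\cite{Ball}). A continuous injective map from a connected open subset of the real projective plane into that plane is projective if it maps collinear points to collinear points~\cite{Shiff}.

\begin{thm}\label{thm:rigid}
A backprojector for Siddon's or Joseph's projector is reliable if and only if
\[
v(\ell)=\mu(\ell)\,Ma(\ell)\qquad\text{for all }\ell\in X,
\]
with numbers $\mu(\ell)>0$ and one matrix $M$ such that $\det(AMA^T)>0$ for every scan with linearly independent rows. A symmetric $M$ has this property if and only if it is positive definite.
\end{thm}
\begin{proof}
The last sentence is Sylvester's criterion. We first show that reliability is equivalent to
\begin{equation}\label{eq:det}
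\det(AV^T)>0\quad\text{whenever the rows of $A$ are linearly independent.}
\end{equation}
The mean residual evolves in $\rg A$ by the matrix $I-AV^TD$. If $A$ has full row rank, convergence forces all eigenvalues of $AV^TD$ into the open right half plane, which gives~\eqref{eq:det}. Conversely, assume~\eqref{eq:det}, and let $A_0,V_0$ belong to a maximal independent set of rows of a given $A$. By Fisher and Fuller, $\rho(I-A_0V_0^TD_0)<1$ for some positive diagonal $D_0$. If $D$ extends $D_0$ by zeros, then $I-AV^TD$ on $\rg A$ is similar to this matrix. The spectral radius stays below one when the zeros are replaced by small positive numbers.

It remains to derive the form of $v$ from~\eqref{eq:det}. Note that $v$ preserves linear independence, and that $\det V$ has the sign of $\det A$ for every invertible $A$.

\emph{Step 1: reduction to a plane.} Call a set $T$ of $n-3$ rays a \emph{complement} for $C_j$ if $a(T)$ and $U_j$ span $\RR^n$. Let $\bar a$ and $\bar v$ denote $a$ and $v$ modulo $\spn a(T)$ and $\spn v(T)$, respectively. With suitable orientations of these three-dimensional spaces, a nonzero determinant of three vectors $\bar a(\ell)$ has the same sign as that of the vectors $\bar v(\ell)$.

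On $C_j$, the map $\RR\bar a(\ell)\mapsto\RR\bar v(\ell)$ is therefore well defined, continuous and injective. It preserves collinearity, since three distinct collinear points can be perturbed to either orientation. So it is induced by an invertible linear map $M_T$. In fact
\begin{equation}\label{eq:plane}
\bar v(\ell)=\mu_T(\ell)M_T\bar a(\ell),\quad\mu_T(\ell)\ne0,\qquad\text{for all }\ell\in X\text{ with }\bar a(\ell)\ne0 .
\end{equation}
To see this, take two other points of the cell that are collinear with $\bar a(\ell)$. Perturbing one of them shows that their images are collinear with $\bar v(\ell)\neq0$. Two such lines determine $\RR\bar v(\ell)$.

\emph{Step 2: normalization.} Let two complements $T,T'$ for $C_j$ differ in one ray. Modulo $\spn v(T\cup T')$, equation~\eqref{eq:plane} gives $\mu_TRa=\mu_{T'}R'a$ on $C_j$, with linear maps $R,R'$ of rank at least two on $U_j$. Two such maps that are pointwise parallel on an open set are proportional. So the continuous function $\mu_T/\mu_{T'}$ is constant on $C_j$. Any two complements are connected by such exchanges. Moreover, $\mu_T$ is continuous and nonzero at the adjacent rays $g_{j-1},g_j$. Treating the cells in order, we can thus rescale $v$ by a positive function so that every $\mu_T$ is constant on its cell and the adjacent rays.

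\emph{Step 3: gluing the cells.} Let $T$ be given by Lemma~\ref{lem:avoid} for a line $Z$. No $U_j$ lies in the hyperplane $\spn a(T)$, so $T$ contains a complement for each cell. By Steps~1 and~2,
\[
\det(v(T),v(\ell))=\lambda_j\det(a(T),a(\ell))
\]
on $C_j$ and the adjacent rays, with $\lambda_j>0$. The determinants do not vanish at $g_j$, so all $\lambda_j$ are equal. Suppose now that $\sum t_iv(\ell_i)=0$ for rays from the cells, but $u=\sum t_ia(\ell_i)\ne0$. The choice $Z=\RR u$ gives a contradiction. Hence $a$ is a linear function of $v$ on the cells. As the cells span $\RR^n$, we have $v=Ma$ there with an invertible $M$.

\emph{Step 4: the other rays.} Suppose that $a(\ell)$ and $M^{-1}v(\ell)$ span a plane $Z$, and let $T$ be given by Lemma~\ref{lem:avoid}. By the last claim of that lemma, $T$ contains a complement $T'$ for some cell. By Step~3, $M_{T'}$ is a multiple of the map induced by $M$. Then~\eqref{eq:plane} says that $a(\ell)$ and $M^{-1}v(\ell)$ are parallel modulo $\spn a(T')$. This contradicts $Z\cap\spn a(T)=\{0\}$. Thus $v(\ell)=\mu(\ell)Ma(\ell)$ on all of $X$. Applying~\eqref{eq:det} to a basis from the cells gives $\det M>0$. Applying it to a basis that completes $\ell$ by rays from the cells gives $\mu(\ell)>0$. Now~\eqref{eq:det} is the stated condition on $M$.
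\end{proof}

\begin{cor}
Let $N\ge2\delta+3$. For Siddon's and for Joseph's projector, none of the other four standard models is a reliable backprojector.
\end{cor}
\begin{proof}
Let $0<\theta<\pi/4$, and let the centers be $\{0,\dots,N-1\}^2$. Let $r_\varphi$ and $r_\psi$ be the half-widths of the kernel supports, and put $d=r_\psi-r_\varphi$. The rays $(\theta,\tau-r_\varphi)$ with $0<\tau<\sigma$ have rows $a(\ell)$ supported on the corner pixel alone. If $v$ is reliable, Theorem~\ref{thm:rigid} shows that their vectors $v(\ell)$ all have the same nonempty support.

By the table of kernels, $d/\sigma$ is a nonconstant analytic function of $\theta$ and is smaller than $2\delta$ near $\pi/4$. Choose $\theta$ there such that $d/\sigma$ is not an integer. If $d<0$, then $v(\ell)=0$ for small $\tau$. If $d>0$, put $k=\lceil d/\sigma\rceil$. The pixel $(0,k)$ then enters the support at $\tau=k\sigma-d\in(0,\sigma)$. Both cases are impossible.
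\end{proof}

\begin{rem}[Two rays for the exceptional pair]
Take Joseph's projector and the pixel-driven backprojector with $\delta=1$ on the same grid, and the rays $y_1+y_2=0$ and $5y_1+12y_2=-13/2$. The rows $a_i$ are supported on the pixels $(0,0)$ and $(1,0)$. There, up to positive factors, $a_1=(1,0)$, $a_2=(11,1)$, $v_1=(1,1-1/\sqrt2)$ and $v_2=(13,3)$. With the standard stepsizes, each passage from one hyperplane to the other and back multiplies the residual by $13(12-1/\sqrt2)/146>1$. So RKMA diverges almost surely from a generic starting point, for all positive probabilities.
\end{rem}

\section{Conclusion}

On the standard scan of a disc with uniform probabilities, every odd pair makes RKMA diverge in expectation at high resolution. This includes Siddon's projector with the pixel-driven or the strip backprojector. For Siddon's and Joseph's projectors, a guarantee on all scans requires a backprojector of the form $MA^T$, up to row scaling. If $M$ is symmetric positive definite, RKMA is then the ordinary randomized Kaczmarz method in the inner product given by $M^{-1}$. It remains open whether the odd pairs also diverge almost surely on the standard scan, and whether Joseph's projector with the pixel-driven backprojector converges there.

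\end{document}
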